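# Heavy-Tailed Privacy Without Stability: Pure Privacy Amplification by Summation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clients perturb their own data and reveal only the total, each client hopes to be protected by the noise of all the others. Under pure Differential Privacy this can fail: a sum of identically distributed Laplace noises is no more private than one of them. The Symmetric alpha-Stable (SaS) mechanism avoids the problem because its density is closed under convolution. We ask whether its *privacy guarantee* is closed under convolution as well, and show that it is, with a different exponent. If arbitrary independent noises are at least as private as SaS noises of scales $\gamma_i$, then their sum is at least as private as SaS noise of scale $c_\alpha\|\gamma\|_{2(1+\alpha)/3}$. This is sharp for every choice of scales. More generally, summation amplifies a concave privacy guarantee exactly when the guarantee is sublinear in the sensitivity, and we give a quantitative criterion with a converse. Lastly, we find the smallest error of a sum that is compatible with the local guarantee of the SaS mechanism. It is polynomially smaller than the error of stable noise.

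## 1 INTRODUCTION

Many useful statistics are totals of values that their owners would rather not disclose. Secure aggregation lets a server learn such a total without seeing its terms (Bonawitz et al., 2017), but the total can still expose a participant. Differential Privacy (Dwork et al., 2006) limits this exposure by adding noise. When no party is trusted to generate the noise, every client contributes some, and the level of protection depends on the convolution of the contributions.

Zawacki and Abed (2025) proposed the Symmetric alpha-Stable (SaS) mechanism with this setting in mind. They prove that it satisfies pure Differential Privacy. Because its density is closed under convolution, $n$ clients using scale $\gamma$ produce an SaS mechanism of scale $n^{1/\alpha}\gamma$. They also observe, in the Cauchy case, that the privacy budget grows only logarithmically with the sensitivity. The closure property concerns one particular density, whereas logarithmic growth is a guarantee that many densities satisfy. This suggests a question. *If we know only that each client's noise is as private as SaS noise, how private is the sum?*

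Earlier amplification results that assume only a local guarantee give approximate privacy. Shuffling is the main example (Erlingsson et al., 2019; Balle et al., 2019), and Balcer and Cheu (2020) show that shuffling one message per client gives no gain under pure privacy. Normal approximation of a sum also leaves an additive error (Grining and Klonowski, 2017). Pure guarantees for sums have instead come from specially designed noise (Ghazi et al., 2020; Pagh and Stausholm, 2022; Harrison and Manurangsi, 2025). Guarantees that grow sublinearly with the sensitivity are studied by Finley et al. (2024), in order to protect influential records.

In probability, the closest results are the convolution inequalities of Stam (1959) for Fisher information and of Rogozin (1987) and Bobkov and Chistyakov (2014) for the maximum of a density. Neither quantity controls a likelihood ratio at every point. Large deviation theory does describe remote values of a sum, but under regularity assumptions on the tails (Nagaev, 1979; Denisov et al., 2008). Our noises may be asymmetric, multimodal, different from one another, and without any moments. To our knowledge, no pure amplification theorem was known in this generality.

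We make three contributions. First, we bound the pure privacy budget of a sum using only the guarantees of its terms, and we prove a converse. Second, we deduce a sharp convolution inequality for the SaS guarantee. For $n$ clients of equal scale, the worst-case budget is of order
$$n^{-3/(2+2\alpha)},$$
strictly between the stable rate $n^{-1/\alpha}$ and the Gaussian rate $n^{-1/2}$. We also obtain sharp rates for weaker guarantees. Third, we show that the optimal error of a sum under the local SaS guarantee is of order $n^{3/(2+2\alpha)}$, compared with $n^{1/\alpha}$ for the SaS mechanism itself.

Section 2 collects background material. Section 3 defines the aggregated mechanism and decomposes its noises. Section 4 proves the general privacy bound. Section 5 proves the converse and derives the scaling laws. Section 6 treats the error, and Section 7 concludes.

## 2 BACKGROUND

The letters $c,C$ denote positive absolute constants that may change from line to line. The constants $c_\alpha,C_\alpha$ may depend on $\alpha$.

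### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $\varepsilon$-differentially private if $\Pr[\mathcal M(\mathcal D_1)\in\mathcal X]\le e^\varepsilon\Pr[\mathcal M(\mathcal D_2)\in\mathcal X]$ for all neighboring datasets and all events $\mathcal X$. We consider mechanisms $f(\mathcal D)+Y$ and record their budget at every sensitivity of the query $f$.

**Definition 1** (Privacy Curve) A *noise* is a real random variable $Y$ with a positive continuous density $p$. Its privacy curve is
$$\varepsilon_Y(\Delta):=\sup_{|x-y|\le\Delta}\ln\frac{p(x)}{p(y)}.$$
We write $L(Y):=\sup_{\Delta>0}\varepsilon_Y(\Delta)/\Delta$ for the Lipschitz constant of $\ln p$. ◀

Thus $\varepsilon_Y(\Delta)$ is the smallest budget that is valid for all queries of sensitivity $\Delta$. The curve is nondecreasing and subadditive. Adding an independent variable to $Y$ cannot increase it.

**Lemma 2** (Logarithmic Curves) Let $\varepsilon$ be a privacy curve, $\beta\ge1$, and $D,K>0$.

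(a) If $\varepsilon(\Delta)\ge\beta\ln(\Delta/D)$ for $\Delta\ge2D$, then $\varepsilon(\Delta)\ge\beta\ln(1+\Delta/(6D))$ for all $\Delta$.

(b) If $\varepsilon(\Delta)\le K\Delta$ for $\Delta\le1$ and $\varepsilon(\Delta)\le K+\beta\ln\Delta$ for $\Delta\ge1$, then $\varepsilon(\Delta)\le\beta\ln(1+e^K\Delta)$ for all $\Delta$.

**Proof** Both claims are immediate in the upper range of $\Delta$. For (a) with $\Delta\le2D$, subadditivity gives $\varepsilon(\Delta)\ge\varepsilon(2D)/\lceil2D/\Delta\rceil\ge\beta\Delta/(6D)$. For (b) with $\Delta\le1$, concavity gives $\ln(1+e^K\Delta)\ge K\Delta$. ∎

### 2.2 Common Privacy Mechanisms

Laplace noise of scale $b$ has curve $\Delta/b$. The density of a sum of $n$ independent copies is a polynomial in $|x|$ times $e^{-|x|/b}$. Letting $x\to\infty$ shows that the curve of the sum is still $\Delta/b$.

SaS noise of index $\alpha\in(0,2)$ and scale $\gamma$ has characteristic function $e^{-|\gamma t|^\alpha}$. We denote its curve by $\mathcal E_\alpha(\Delta/\gamma)$.

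**Lemma 3** (Curve of the SaS Mechanism) For all $t\ge0$,
$$(1+\alpha)\ln(1+c_\alpha t)\le\mathcal E_\alpha(t)\le(1+\alpha)\ln(1+C_\alpha t).$$

**Proof** The radial profile $p_d(r)$ of the rotationally invariant stable density on $\mathbb R^d$ lies between constant multiples of $(1+r)^{-d-\alpha}$ (Blumenthal and Getoor, 1960). Since $p_1$ is a marginal of $p_3$, we have $p_1'(r)=-2\pi r\,p_3(r)$, so $p_1'/p_1$ is bounded. Moreover, $p_1(|x|)/p_1(|y|)\le C_\alpha(1+|x-y|)^{1+\alpha}$ and $p_1(0)/p_1(t)\ge c_\alpha t^{1+\alpha}$. Apply Lemma 2. ∎

### 2.3 Sums of Independent Variables

**Lemma 4** (Concentration of Sums) Let $S$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$ and variance $s^2>0$.

(a) If the terms have densities bounded by $N_i$, then the density of $S$ is at most $\sqrt e\,(\sum_iN_i^{-2})^{-1/2}$.

(b) $\Pr[x\le S\le x+1]\le C/s$ for every $x$, and $\Pr[|S-\mu|\le20]\ge c/(1+s)$.

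**Proof** Part (a) is due to Bobkov and Chistyakov (2014); see also Madiman et al. (2017, Theorem 1.2). By the Berry–Esseen theorem, the distribution function of $S$ is within $1/s$ of that of $N(\mu,s^2)$. This gives the first claim in (b), and the second when $s\ge10$. For $s<10$ use Chebyshev's inequality. ∎

## 3 The Aggregated Mechanism

**Definition 5** (Guarantee) A *guarantee* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\int_0^\infty e^{-\omega}<\infty$. A noise $Y$ *obeys* $\omega$ if $\varepsilon_Y\le\omega$. ◀

The integrability condition is necessary for any noise to obey $\omega$. Conversely, $\omega$ is subadditive, so a density proportional to $e^{-\omega(\operatorname{dist}(x,P))}$ obeys $\omega$ for every nonempty compact set $P$.

**Definition 6** (Aggregated Mechanism) Let $Y_1,\dots,Y_n$ be independent noises obeying $\omega_1,\dots,\omega_n$. The aggregated mechanism releases $f(\mathcal D)+Y$, where $Y=Y_1+\dots+Y_n$. ◀

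If some clients drop out or disclose their noise, our bounds apply to those that remain.

At a length scale $R>0$, we summarize each guarantee by two numbers:
$$w_i(u):=e^{-\omega_i(Ru)},\qquad a_i:=\inf_{u\ge0}e^uw_i(u),\qquad V_i:=\int_0^1u^2w_i(u)\,du .$$
The number $a_i$ measures how much exponential tail the guarantee forces at this scale, and $V_i$ measures how much variance it forces. We combine them as
$$A(R):=\sum_ia_i^{2/3},\qquad B(R):=\sum_iV_i^{2/3}.\tag{1}$$
Note that $V_i\le1/3$ and $a_i\le e\,w_i(1)\le3eV_i$. In particular $A\le5B$.

Until Theorem 12 we take $R=1$ and write $k(x):=e^{-2|x|}$, which is a Laplace density. A *cell* for $w$ is a pair $(h,M)$, where $h$ is a probability density supported on $[0,1)$ and, for some $x^*\in[0,1]$,
$$\tfrac12M\,w(|x-x^*|)\le h(x)\le M\qquad(0\le x<1).\tag{2}$$

The next lemma extracts the same Laplace component from every noise. It is in the spirit of the privacy blanket of Balle et al. (2019). Ghazi et al. (2020) build a rarely used Laplace component into their protocol by design.

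**Lemma 7** (Cell Decomposition) Suppose the density $p$ obeys a guarantee with associated quantities $w$ and $a$. Then there are weights $r_j>0$ and cells $(h_j,M_j)$ for $w$ such that
$$p(x)=\sum_{j\in\mathbb Z}r_j\Big(h_j+\frac{aM_j}{12}\,k\Big)(x-j).$$

**Proof** Let $m_j$ be the maximum of $p$ on $[j,j+1]$, attained at $j+x_j^*$. For every $x$,
$$p(x)\ge m_jw(|x-j-x_j^*|)\ge am_je^{-1-|x-j|}.$$
Hence $\sum_jam_jk(x-j)\le e\,p(x)\sum_je^{-|x-j|}\le6p(x)$. The remainder $q:=p-\frac a{12}\sum_jm_jk(\cdot-j)$ therefore lies between $p/2$ and $p$. Take $r_j=\int_j^{j+1}q$, $M_j=m_j/r_j$, and $h_j=q(\cdot+j)/r_j$ on $[0,1)$. ∎

## 4 Pure-Differential Privacy of the Aggregated Mechanism

When we convolve the decompositions of Lemma 7, every term that contains $k$ is already private. The difficulty is the term that contains only cells, which has bounded support. We show that, at every point, this term either varies slowly or is dominated by the other terms.

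Fix one cell $(h_i,M_i)$ for each $w_i$, and assume $A>0$. Put
$$H:=h_1*\dots*h_n,\qquad\sigma^2:=\sum_iM_i^{-2},\qquad T:=\sigma^2+\sum_iM_iV_i,\qquad\lambda:=\sum_i\frac{a_iM_i}{12}.$$
For $b_i\ge0$, Hölder's inequality gives $(\sum b_i^{2/3})^{3/2}\le(\sum b_iM_i)(\sum M_i^{-2})^{1/2}$. Therefore
$$A^{3/2}\le12\lambda\sigma,\qquad B^{3/2}\le T\sigma,\qquad B\le T.\tag{3}$$
This is the origin of the exponent $2/3$ in (1). Wide cells make $\sigma$ large, while narrow cells make the Laplace weight $\lambda$ large.

To reach atypical points we use exponential tilting. For $|\theta|\le3$, let
$$Z(\theta):=\int e^{\theta x}H(x)\,dx,\qquad H_\theta(x):=e^{\theta x}H(x)/Z(\theta).$$
Denote the mean, variance and characteristic function of $H_\theta$ by $\mu_\theta$, $s_\theta^2$ and $\psi_\theta$. Then $(\ln Z)'=\mu_\theta$ and $\mu_\theta'=s_\theta^2$. The density $H_\theta$ is the convolution of the tilted cells, each of which lies between $e^{-3}h_i$ and $e^3h_i$. In particular, all the $s_\theta$ agree up to an absolute factor.

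**Lemma 8** (Decay of the Characteristic Function) For $|\theta|\le3$, we have $|\psi_\theta(t)|\le e^{-cT\min(1,t^2)}$ for all $t$, and $s_\theta^2\ge cT$. For $|t|\le1$ we also have $|\psi_\theta(t)|\le e^{-cs_\theta^2t^2}$.

**Proof** Every density $g$ satisfies
$$1-|\hat g(t)|=\min_\phi\int(1-\cos(tx-\phi))\,g(x)\,dx.$$
Tilting a cell changes this quantity by a factor of at most $e^3$, so consider an untilted cell $(h,M)$. Let $m=\min(1,|t|)>0$.

For $\eta\le\pi$, the set of $x\in[0,1]$ with $\operatorname{dist}(tx-\phi,2\pi\mathbb Z)\le\eta$ has length at most $5\eta/m$. With $\eta=m/(10M)$, it carries at most half the mass of $h$. Hence $1-|\hat h(t)|\ge cm^2M^{-2}$.

Next, $[0,1]$ contains an interval of length $1/2$ with endpoint $x^*$. For $\ell\le1/2$ and any $\phi$,
$$\int_0^\ell(1-\cos(tu-\phi))\,du\ge\ell-\frac{2|\sin(t\ell/2)|}{|t|}\ge cm^2\int_0^\ell u^2\,du.$$
On $[0,1/2]$, the nonincreasing function $w$ is a mixture of indicators of such intervals $[0,\ell]$. The lower bound in (2) therefore gives
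$$1-|\hat h(t)|\ge cm^2M\int_0^{1/2}u^2w(u)\,du\ge cm^2MV/8.$$
Multiplying over the cells proves the first claim, and letting $t\to0$ proves the second.

For the last claim, let $X,X'$ be independent with density $g$ on $[0,1]$. If $|t|\le1$, then $1-|\hat g(t)|^2=\mathbb E[1-\cos t(X-X')]\ge ct^2\operatorname{Var}X$. ∎

The next estimate uses the height of the cells and their variance at the same time. Its proof combines the sumset argument of Halász (1977) with a use of Hölder's inequality familiar from Ball (1986).

**Lemma 9** (Fourier Integral) Let $g_i\le N_i$ be densities on $[0,1]$, and let $\tau^2=\sum_iN_i^{-2}$. Suppose that $N_i^{-2}\le\tau^2/8$ for all $i$. If their convolution has variance $s^2$ and characteristic function $\psi$, then
$$\int_{\mathbb R}|\psi(t)|^{1/2}\,dt\le\frac Cs\Big(1+\frac1\tau\Big).$$

**Proof** Fix $d\in(0,1]$ and a coset $\Lambda=u+(2\pi/d)\mathbb Z$. We first show that a density $g\le N$ on $[0,1]$ satisfies
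$$\sum_{t\in\Lambda}|\hat g(t)|^r\le1+CN/\sqrt r\qquad(r\ge2).\tag{4}$$
Parseval's identity gives, for every such coset,
$$\sum_{t\in\Lambda}|\hat g(t)|^2=d\int_0^d\Big|\sum_{l\in\mathbb Z}g(x+ld)e^{iu(x+ld)}\Big|^2dx\le dN\Big(\frac1d+1\Big)\le2N.\tag{5}$$
Let $X,X'$ be independent with density $g$. The function
$$q(t):=(1-|\hat g(t)|^2)^{1/2}=\sqrt2\,\big\|\sin\big(t(X-X')/2\big)\big\|_{L^2}$$
is subadditive. For $0<z\le1/2$, let $\Lambda_z=\{t\in\Lambda:q(t)^2\le z\}$ and $j=\lfloor(2z)^{-1/2}\rfloor$. The $j$-fold sumset of $\Lambda_z$ lies in a single coset and has at least $j(|\Lambda_z|-1)+1$ elements. At each of them, $|\hat g|^2\ge1/2$. By (5), $|\Lambda_z|\le1+12N\sqrt z$.

Since $|\hat g|^r\le e^{-rq^2/2}$, the points of $\Lambda_{1/2}$ contribute at most
$$\int_0^\infty\frac r2e^{-rz/2}(1+12N\sqrt z)\,dz\le1+CN/\sqrt r$$
to (4). By (5), the other points contribute at most $2^{1-r/2}\cdot2N$. This proves (4).

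Apply (4) to $g_i$ with $r_i=\tau^2N_i^2/4\ge2$. Hölder's inequality with weights $(\tau N_i)^{-2}$ yields
$$\sum_{t\in\Lambda}|\psi(t)|^{1/4}\le1+C/\tau.\tag{6}$$

Finally, let $\nu$ be the sum of the laws of $|X_i-X_i'|$. Let $\xi\in(0,1]$ have the probability distribution $y^2\nu(dy)/(2s^2)$. By Jensen's inequality,
$$|\psi(t)|^{1/4}\le\exp\Big(-\frac18\int(1-\cos ty)\,\nu(dy)\Big)\le\mathbb E\exp\Big(-\frac{s^2(1-\cos t\xi)}{4\xi^2}\Big).$$
Given $\xi=d$, write $t\in u+(2\pi/d)\mathbb Z$ with $|u|\le\pi/d$. The last exponential is then at most $e^{-cs^2u^2}$. Use this bound for one factor $|\psi|^{1/4}$, and sum the other factor over the coset by (6). Integrating in $u$ completes the proof. ∎

**Lemma 10** (Regularity of the Tilted Densities) Let $|\theta|\le3$, $|v|\le1$ and $x\in\mathbb R$. Then
$$|H_\theta(x+v)-H_\theta(x)|\le\frac{C}{\sigma(1+s_\theta)}.\tag{7}$$
If $B\ge10$, then also
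$$H_\theta(x)\le\frac C{s_\theta},\qquad|H_\theta(x+v)-H_\theta(x)|\le\frac C{s_\theta}\Big(\frac{|v|}{s_\theta}+e^{-cT}\Big).\tag{8}$$

**Proof** Write $s=s_\theta$. Whenever Lemma 9 applies to the tilted cells, Lemma 8 gives
$$I:=\int_{|t|\ge1}|\psi_\theta|\le\frac{Ce^{-cT}}s\Big(1+\frac1\tau\Big).$$
Fourier inversion, with the last bound of Lemma 8 on $|t|\le1$, then gives
$$H_\theta(x)\le C/s+I,\qquad|H_\theta(x+v)-H_\theta(x)|\le C|v|/s^2+I.\tag{9}$$

We prove (7) in three cases. If $s\le1$, use Lemma 4(a). If $s>1$ and $M_i^{-2}>\sigma^2/8$ for some $i$, the other tilted cells have total variance at least $3s^2/4$. Lemma 4(b) then gives $H_\theta\le CM_i/s\le C/(\sigma s)$. In the remaining case, Lemma 9 applies with $N_i=e^3M_i$. Then (9) implies (7), because $T\ge\sigma^2$ and $s\ge c\sigma$.

For (8), take $N_i=e^3\max(M_i,T)$. We claim that $\tau^2\ge8e^{-6}T^{-2}$. This is clear if at least eight indices have $M_i\le T$. Otherwise, the indices with $M_i>T$ satisfy $\sum V_i^{2/3}\ge B-7\ge2$, and Hölder's inequality over these indices, as in (3), gives $\sum M_i^{-2}\ge8T^{-2}$. Thus Lemma 9 applies with $1/\tau\le CT$. Now (8) follows from (9) after decreasing $c$. ∎

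**Lemma 11** (Pointwise Comparison) Let $\zeta:=A^{-3/2}e^{-c_0B}$, where $c_0>0$ is a sufficiently small absolute constant. For all $x$ and all $|v|\le1$,
$$H(x)\le e^{C|v|}(1+C\zeta)\,H(x+v)+C\zeta\lambda\,(k*H)(x).$$

**Proof** There is a $\theta\in[-2,2]$ with $\theta(x-\mu_\theta)=2|x-\mu_\theta|$. Indeed, solve $\mu_\theta=x$ if $x\in[\mu_{-2},\mu_2]$, and take $\theta=\pm2$ otherwise. The function $y\mapsto-\theta y-2|x-y|$ is $4$-Lipschitz and equals $-\theta x$ at $y=\mu_\theta$. By Lemma 4(b),
$$(k*H)(x)=Z(\theta)\int H_\theta(y)e^{-\theta y-2|x-y|}\,dy\ge\frac{c\,Z(\theta)e^{-\theta x}}{1+s_\theta}.\tag{10}$$
Let $B_0\ge10$ be a large absolute constant. When $B>B_0$, Lemma 8 and (3) show that $T$ and all the $s_\theta$ are large.

*Case 1: $B\le B_0$.* Multiply (7) by $Z(\theta)e^{-\theta x}$ and use (10):
$$H(x)\le e^{2|v|}H(x+v)+\frac C\sigma(k*H)(x).$$
By (3), $1/\sigma\le12\lambda A^{-3/2}\le C\zeta\lambda$.

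*Case 2: $B>B_0$ and $\mu_{-3}\le x\le\mu_3$.* Now choose $\theta\in[-3,3]$ with $\mu_\theta=x$. By Lemma 4(b), $H_\theta\ge c/s_\theta$ at some point within distance $20$ of $x$. If $B_0$ is large enough, at most $21$ applications of (8) show that $H_\theta(x+v)\ge c/(2s_\theta)$. One more application gives
$$H(x)\le e^{3|v|}\big(1+C|v|+Ce^{-cT}\big)H(x+v).$$
Since $A\le5B\le5T$, we have $e^{-cT}\le CT^{-3/2}e^{-cT/2}\le C\zeta$.

*Case 3: $B>B_0$ and $x>\mu_3$.* By (8), $H(x)\le CZ(3)e^{-3x}/s_3$. Inequality (10) holds with $\theta=2$. Since $\mu_\theta'\ge cT$,
$$\frac{H(x)}{(k*H)(x)}\le C\,\frac{Z(3)}{Z(2)}\,e^{-x}\le C\exp\int_2^3(\mu_\theta-\mu_3)\,d\theta\le Ce^{-cT}.$$
Using $\sigma^2\le T$ and (3), we get $e^{-cT}\le Ce^{-cT/2}/\sigma\le C\zeta\lambda$. The case $x<\mu_{-3}$ is symmetric. ∎

We can now prove the general privacy bound.

**Theorem 12** (Privacy of the Aggregated Mechanism) For every $R>0$ with $A(R)>0$ and every $\Delta\le R$,
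$$\varepsilon_Y(\Delta)\le\frac{C\Delta}R+\ln\Big(1+\frac{C\,e^{-cB(R)}}{A(R)^{3/2}}\Big).\tag{11}$$

**Proof** Rescale so that $R=1$. By Lemma 7, the density of $Y$ is a positive combination of translates of functions
$$G=(h_1+\lambda_1k)*\dots*(h_n+\lambda_nk),\qquad\lambda_i=a_iM_i/12.$$
Expand the product and write $G=H+J$. Every term of $J$ contains a factor $k$, so $J(x)\le e^{2|v|}J(x+v)$. Keeping only the terms with exactly one such factor, and using $k*h_i\le e^2k$, gives $J\ge e^{-2}\lambda\,(k*H)$. Lemma 11 now yields, for $|v|\le1$,
$$G(x)\le e^{C|v|}(1+C\zeta)H(x+v)+(1+C\zeta)J(x)\le e^{C|v|}(1+C\zeta)\,G(x+v).$$
The factor on the right does not depend on the cells. The same inequality therefore holds for the density of $Y$. ∎

**Corollary 13** (Vector Queries) Let $Y_1,\dots,Y_n$ be independent vectors in $\mathbb R^m$ with positive continuous densities $p_i$. Suppose that, for a vector $v\ne0$,
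$$|\ln p_i(x+tv)-\ln p_i(x)|\le\omega_i(|t|)\qquad\text{for all }i,\ x,\ t.$$
Let $\varepsilon$ be any upper bound on the budget at sensitivity $\Delta$ that is valid for all scalar noises obeying the $\omega_i$, such as (11). Then $\Pr[Y+tv\in\mathcal X]\le e^\varepsilon\Pr[Y\in\mathcal X]$ for all events $\mathcal X$ and all $|t|\le\Delta$.

**Proof** Write $Y_i=U_i+\xi_iv$ with $U_i\perp v$. Given $U_1,\dots,U_n$, the $\xi_i$ are independent noises obeying the $\omega_i$. Apply the scalar bound and average. ∎

## 5 Privacy Scaling with the Number of Clients

### 5.1 A converse

Theorem 12 gives a bounded budget at sensitivity $R$ once $A^{3/2}\ge e^{-cB}$. We show that this criterion has the correct form. The examples are combs: periodic plateaus separated by valleys as deep as the guarantee permits.

**Theorem 14** (Limit of Amplification) There are absolute constants $c,C$ with the following property. If $A(R)^{3/2}\le c\,e^{-CB(R)}$, then some independent noises obeying $\omega_1,\dots,\omega_n$ satisfy $\varepsilon_Y(\Delta)\ge\Delta/(9R)$ for all $\Delta\le R$.

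**Proof** Take $R=1$. We first claim that
$$w_i(u)\le a_i+9V_ie^{-u}\qquad(u\ge1).\tag{12}$$
If $e^uw_i(u)\le e\,w_i(1)$, this follows from $w_i(1)\le3V_i$. Otherwise, the log-convex function $y\mapsto e^yw_i(y)$ is increasing beyond $u$. It then attains its infimum at some $u^*\le u$, and $w_i(u)\le w_i(u^*)\le a_i$.

Let $D\ge16$ satisfy $Ae^{2D/3}\le1/2$; we choose its value below. Put $W_i=(V_i+a_ie^D)^{1/3}$. Then $W_i\le1$ and $\sum W_i^2\le B+1$. Let the $X_i$ be independent, with densities on $[-D,D]$ proportional to $w_i((|x|-W_i)_+)$. The normalizing integral is at least $2W_i$.

With $U_i=(|X_i|-W_i)_+$, we have $\cosh(X_i/2)-1\le C(W_i^2+U_i^2e^{U_i/2})$. By symmetry and (12),
$$\mathbb Ee^{\pm X_i/2}-1\le CW_i^2+\frac C{W_i}\int_0^Du^2e^{u/2}w_i(u)\,du\le C_1W_i^2,$$
where $C_1$ is absolute. Choose $D=8(C_1(B+1)+2)$. For suitable $c$ and $C$, the hypothesis of the theorem gives $Ae^{2D/3}\le1/2$. Markov's inequality yields
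$$\Pr\Big[\Big|\sum_iX_i\Big|\ge D/2\Big]\le2e^{C_1(B+1)-D/4}=2e^{-2}e^{-D/8}.$$

Now let $Y_i$ have density proportional to $w_i(\operatorname{dist}(x,P_i))$, where
$$P_i=\bigcup_{|j|\le N}\big(2Dj+[-W_i,W_i]\big).$$
This noise obeys $\omega_i$. As $N\to\infty$, its law modulo $2D$ converges in total variation to that of $X_i$. So for large $N$, the set $\mathcal X=[D/2,3D/2)+2D\mathbb Z$ satisfies $\Pr[Y\in\mathcal X]\le e^{-D/8}/3$.

The translate $\mathcal X+D$ is the complement of $\mathcal X$, so $\varepsilon_Y(D)\ge D/8$. For $\Delta\le1$, subadditivity gives $\varepsilon_Y(\Delta)\ge D/(8\lceil D/\Delta\rceil)\ge\Delta/9$. ∎

### 5.2 The SaS guarantee is closed under convolution

The right side of (11) does not vanish as $\Delta\to0$. The following lemma removes this defect.

**Lemma 15** (Small Shifts) Let $X$ and $X'$ be independent noises with $\varepsilon_X(r)\le\ln(1+\eta)$ and $L(X')<\infty$. Then $L(X+X')\le\eta\,(L(X')+1/r)$.

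**Proof** Let $p$ and $q$ be their densities, and set $\bar p(x)=r^{-1}\int_{x-r}^xp$. Then $|p-\bar p|\le\eta p$ and $|\bar p'|\le\eta p/r$. Also $|q'|\le L(X')q$ almost everywhere. Insert these bounds in $(p*q)'=(p-\bar p)*q'+\bar p'*q$. ∎

**Theorem 16** (Convolution Inequality) Let $0<\alpha\le2$ and $\gamma_1,\dots,\gamma_n>0$, and put
$$\beta=1+\alpha,\qquad\kappa=\frac{2(1+\alpha)}3,\qquad\Gamma=\Big(\sum_i\gamma_i^\kappa\Big)^{1/\kappa}.$$
If independent noises satisfy $\varepsilon_{Y_i}(\Delta)\le\beta\ln(1+\Delta/\gamma_i)$ for all $\Delta$, then
$$\varepsilon_Y(\Delta)\le\beta\ln(1+C\Delta/\Gamma)\quad\text{for all }\Delta.\tag{13}$$
Consequently, for $\alpha<2$,
$$\varepsilon_{Y_i}(\Delta)\le\mathcal E_\alpha\Big(\frac\Delta{\gamma_i}\Big)\text{ for all }i,\Delta\quad\Longrightarrow\quad\varepsilon_Y(\Delta)\le\mathcal E_\alpha\Big(\frac\Delta{c_\alpha\Gamma}\Big)\text{ for all }\Delta.\tag{14}$$

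**Proof** If $R\ge\max_i\gamma_i$, then
$$a_i\ge(\gamma_i/R)^\beta\inf_{u\ge0}e^u(1+u)^{-3}\ge\tfrac14(\gamma_i/R)^\beta.$$
Thus $A^{3/2}\ge\frac14(\Gamma/R)^\beta$, and Theorem 12 gives
$$\varepsilon_Y(\Delta)\le\frac{C\Delta}R+\ln\Big(1+C\Big(\frac R\Gamma\Big)^\beta\Big)\qquad\text{for }R\ge\max(\Delta,\gamma_1,\dots,\gamma_n).\tag{15}$$
Taking $R=c_1\Gamma$, with $c_1\in(0,1)$ a small absolute constant, shows that
$$\max_i\gamma_i\le c_1\Gamma\quad\Longrightarrow\quad\varepsilon_Y(c_1^2\Gamma)\le\ln(13/12).\tag{16}$$

We prove by induction on $n$ that $L(Y)\le K/\Gamma$, where $K=18/c_1^2$. If some $\gamma_i\ge c_1\Gamma/6$, then $L(Y)\le3/\gamma_i\le K/\Gamma$. This covers $n=1$.

Otherwise, every $\gamma_i^\kappa$ is at most $\Gamma^\kappa/3$. We can then split the clients into two groups, each carrying at least a third of $\sum\gamma_i^\kappa$. Each group has combined scale at least $3^{-3/2}\Gamma\ge\Gamma/6$. Apply (16) to the first group and the induction hypothesis to the second. Lemma 15 gives
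$$L(Y)\le\frac1{12}\Big(\frac{6K}\Gamma+\frac6{c_1^2\Gamma}\Big)\le\frac K\Gamma.$$

For $\Delta\ge\Gamma$, take $R=\Delta$ in (15) to obtain $\varepsilon_Y(\Delta)\le C+\beta\ln(\Delta/\Gamma)$. Lemma 2(b) now proves (13), and Lemma 3 converts it to (14). ∎

For noises that are exactly stable, the combined scale is $\|\gamma\|_\alpha$. The guarantee alone yields $\|\gamma\|_\kappa$, and $\alpha<\kappa<2$ whenever $\alpha<2$. For the Cauchy guarantee, $\kappa=4/3$. Theorem 18 below shows that this loss is unavoidable.

### 5.3 Rates for a common guarantee

Let $\varepsilon_n(\omega)$ be the supremum of $\varepsilon_Y(1)$ over all choices of $n$ independent noises obeying $\omega$.

**Corollary 17** (Amplification Rates) We have $\varepsilon_n(\omega)\to0$ if and only if $\omega(\Delta)/\Delta\to0$ as $\Delta\to\infty$. Moreover, $\varepsilon_n(\omega)$ has the orders shown in Table 1, up to constants depending on $\omega$.

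| Guarantee $\omega(\Delta)$ | Order of $\varepsilon_n(\omega)$ |
|---|---|
| $\beta\ln(1+\Delta)$, $1<\beta<3$ | $n^{-3/(2\beta)}$ |
| $3\ln(1+\Delta)$ | $n^{-1/2}(\ln n)^{-1/3}(\ln\ln n)^{1/2}$ |
| $\beta\ln(1+\Delta)$, $\beta>3$ | $n^{-1/2}(\ln n)^{1/2}$ |
| $\Delta^\rho$, $0<\rho<1$ | $n^{-(1-\rho)/(2-\rho)}$ |

*Table 1: The worst-case pure privacy budget of a sum of $n$ noises, as $n\to\infty$.*

**Proof** If $\omega$ is sublinear, then $a>0$ at every scale. Theorem 12 gives $\limsup_n\varepsilon_n\le C/R$ for every $R\ge1$. If $\omega$ is not sublinear, concavity gives $\omega(\Delta)\ge\Delta/b$ for some $b$. Laplace noise then shows that $\varepsilon_n\ge1/b$.

For the logarithmic guarantees and $R\ge2$, we have $a\asymp R^{-\beta}$. The quantity $V$ has order $R^{-\beta}$, $R^{-3}\ln R$ or $R^{-3}$ according as $\beta<3$, $\beta=3$ or $\beta>3$. For the last guarantee, $\ln(1/a)\asymp R^{\rho/(1-\rho)}$ and $V\asymp R^{-3}$.

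Let $R_n$ be the reciprocal of the claimed rate, and set $R=R_n/K$. For fixed $K$ and large $n$, with implied constants independent of $K$:

- in the first row, $A\asymp B\asymp K^{2\beta/3}$;
- in the second, $B\asymp K^2\ln\ln n$ and $\ln(1/A)\asymp\ln\ln n$;
- in the third, $B\asymp K^2\ln n$ and $\ln(1/A)\asymp\ln n$;
- in the fourth, $B\asymp K^2n^{\rho/(2-\rho)}$ and $\ln(1/A)\asymp K^{-\rho/(1-\rho)}n^{\rho/(2-\rho)}$.

For a small constant $K$, Theorem 14 gives all four lower bounds.

The first upper bound follows from Theorem 16. In the last two rows, a large constant $K$ makes $A^{-3/2}e^{-cB}\le1/n$, so (11) gives the upper bound.

In the second row, a large constant $K$ makes $A^{-3/2}e^{-cB}\to0$. By (11), there is a $c_2>0$ such that $\varepsilon_Y(c_2R_n)\le\ln(5/4)$ for all large $n$. Let $\ell_n\le3$ be the supremum of $L(Y)$ over $n$ noises obeying the guarantee. Splitting the clients in half and applying Lemma 15 gives, for large $n$,
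$$R_n\ell_n\le\frac{R_n}4\Big(\ell_{\lfloor n/2\rfloor}+\frac1{c_2R_{\lceil n/2\rceil}}\Big)\le\frac12R_{\lfloor n/2\rfloor}\ell_{\lfloor n/2\rfloor}+\frac1{2c_2}.$$
Hence $R_n\ell_n$ is bounded. ∎

The last two rates equal $x_n/n$, where $x_n$ is the classical threshold at which one large jump becomes as likely as a Gaussian deviation (Nagaev, 1979). Corollary 17 shows that irregular noises obeying these guarantees cannot do worse.

## 6 Error Analysis

A sum that is very private must also be widely spread. Theorem 16 therefore limits the accuracy that clients can reach while each keeps the SaS guarantee locally. We show that flattening the center of each density attains this limit. The same example proves that (14) is sharp.

Following Zawacki and Abed (2025), we measure error by $\mathbb E|Y|$ when $\alpha>1$. We also use the median of $|Y|$, which is finite for every $\alpha$.

**Theorem 18** (Sharpness and Optimal Error) Let $0<\alpha<2$ and $\gamma_1,\dots,\gamma_n>0$, and define $\Gamma$ as in Theorem 16. Consider independent noises with $\varepsilon_{Y_i}(\Delta)\le\mathcal E_\alpha(\Delta/\gamma_i)$ for all $\Delta$.

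(a) For every such family, the median of $|Y|$ is at least $c_\alpha\Gamma$.

(b) Some such family of symmetric unimodal noises satisfies, for all $t,\Delta>0$,
$$\Pr[|Y|>t\Gamma]\le C_\alpha t^{-\alpha},\qquad\varepsilon_Y(\Delta)\ge\mathcal E_\alpha\Big(\frac\Delta{C_\alpha\Gamma}\Big).$$

In particular, the optimal median error has order $\Gamma$. For $\alpha>1$, so does the optimal mean absolute error.

**Proof** (a) Theorem 16 and Lemma 3 give $L:=L(Y)\le C_\alpha/\Gamma$. Let $p$ be the density of $Y$. Integrating $p(y)\ge p(x)e^{-L|x-y|}$ over $y$ shows that $p\le L/2$. Hence $\Pr[|Y|\le1/(2L)]\le1/2$.

(b) By Lemma 3, after multiplying all scales by a constant depending on $\alpha$, it suffices to obey the guarantees $\beta\ln(1+\Delta/\gamma_i)$. Normalize so that $\Gamma=1$, and put $W_i=\gamma_i^{\beta/3}$. Then $\sum W_i^2=1$. Let $Y_i$ have density proportional to
$$\Big(1+\frac{(|x|-W_i)_+}{\gamma_i}\Big)^{-\beta}.\tag{17}$$
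This noise obeys its guarantee, and the normalizing integral is at least $2W_i$. On $(0,\infty)$, the variable $(|Y_i|-W_i)_+$ therefore has density at most $\gamma_i^\beta u^{-\beta}/W_i=W_i^2u^{-\beta}$.

For $t\ge1$, truncation at $t$, symmetry and Chebyshev's inequality give
$$\Pr[|Y|>t]\le\frac1{t^2}\sum_i\mathbb E\min(Y_i^2,t^2)\le\frac2{t^2}\Big(1+\int_0^\infty\min(u^2,t^2)\,u^{-\beta}du\Big)\le C_\alpha t^{-\alpha}.$$
For $t<1$ the bound is trivial.

A convolution of symmetric unimodal densities is symmetric and unimodal. The tail bound thus implies $p(0)\ge c_\alpha$ and
$$p(\Delta)\le\frac2\Delta\Pr[Y>\Delta/2]\le C_\alpha\Delta^{-\beta}.$$
Hence $\varepsilon_Y(\Delta)\ge\beta\ln(c_\alpha\Delta)$. Lemmas 2(a) and 3 complete the proof. ∎

For $n$ clients of equal scale $\gamma$, the SaS mechanism has error of order $n^{1/\alpha}\gamma$. The noise (17) gives each client at least the same local guarantee at every sensitivity, and reduces the error by a factor of order $n^{(2-\alpha)/(2\alpha(1+\alpha))}$. The extra error of stable noise does buy stronger privacy for the sum, but the local guarantee does not require it.

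The difference is clearest at $\alpha=1$. Averaging Cauchy reports does not reduce their error at all. Averaging reports perturbed by (17) gives median error of order $n^{-1/4}\gamma$, and no independent additive noises with the Cauchy guarantee make the average converge faster.

## 7 Concluding Remarks

The privacy guarantee of the SaS mechanism is closed under convolution even when the underlying densities are not stable. Scales combine with the sharp exponent $2(1+\alpha)/3$ in place of $\alpha$. This is one case of a general principle: summation amplifies a concave pure privacy guarantee precisely when it is sublinear in the sensitivity. Clients therefore need not agree on a noise distribution in order to benefit from one another's noise.

Our results concern independent additive noises and an observer who sees only their sum. We have not optimized the constants. Finding the best constant in (14), even for the Cauchy guarantee, would make the inequality more useful for numerical calibration.
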